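# Structured interpolation of cubically many Volterra levels for generic quadratic-bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolatory model reduction of quadratic-bilinear systems matches values of a hierarchy of multivariate transfer functions. The subspace conditions of Benner, Gugercin and Werner match two levels of this hierarchy with one basis vector and three levels with two. We determine how many levels the same right basis can match at a nonzero interpolation point. For a generic single-input single-output first-order system of order at least $(r+1)^2$, a complex two-sided projection of order $r$ interpolates the first $r+r(r+1)(r+2)/2$ levels, and no quadratic-bilinear model of order $r$ interpolates one more. For generic time-delay systems of sufficiently large order, we obtain the exact number as well, outside a discrete set of interpolation points. The corresponding number is $2r^3+O(r^2)$ for mechanical systems and $\Theta(r^3)$ for every structure satisfying a nonvanishing condition. The assumption of genericity cannot be removed.

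**Novelty statement.** We raise the number of levels that structure-preserving projection interpolates at one point from linear to cubic in the reduced order, for generic single-input systems of large order. With one output, the count is exact for first-order and time-delay systems and has the optimal leading constant for mechanical systems.

## 1 Introduction

Many nonlinear models can be written in quadratic-bilinear form, often with a differential structure that a surrogate model should retain. One example is given by time-delay systems
$$
E\dot x(t)=\sum_{l=0}^{\ell}A_l\,x(t-\tau_l)+H\big(x(t)\otimes x(t)\big)+Nx(t)u(t)+Bu(t),\qquad y(t)=Cx(t), \tag{1}
$$
with $0=\tau_0<\tau_1<\dots<\tau_\ell$, $n$ states, one input and $p$ outputs. The choice $\ell=0$ gives first-order systems. Another example is given by mechanical systems
$$
\begin{aligned}
0={}&M\ddot x+D\dot x+Kx+H_{\rm pp}(x\otimes x)+H_{\rm pv}(x\otimes\dot x)+H_{\rm vp}(\dot x\otimes x)+H_{\rm vv}(\dot x\otimes\dot x)\\
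&-N_{\rm p}xu-N_{\rm v}\dot xu-Bu,\qquad\qquad y=C_{\rm p}x+C_{\rm v}\dot x .
\end{aligned} \tag{2}
$$
In the frequency domain, such a system has one symmetric transfer function for each level of its Volterra series [15]. Interpolatory model reduction seeks a model of order $r\ll n$, with the same structure, that reproduces values of these functions.

For first-order systems, this approach goes back to Gu [10]. Two-sided projections for the first two levels were developed in [4], and higher moments of the first three levels were matched in [1]. Structured systems were treated by Werner [17] and by Benner, Gugercin and Werner [5], whose main theorem is the result closest to ours. It associates vectors $V_1,V_2,V_3$ with an interpolation point $\sigma$. For suitable left bases, the right basis $V_1$ matches two levels at $(\sigma,\dots,\sigma)$ and the right basis $[V_1\ V_2]$ matches three, in each case together with one more value of the linear transfer function [5, Thm. 1]. Higher levels are reached by adding basis vectors [17, Thm. 6.2].

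Related work covers generalized transfer functions of polynomial systems [9], the first two levels of multi-input descriptor systems [8], and the inference of quadratic terms from the second and third levels [13]. Nonlinear moment matching [2] reproduces all levels at once, but places the nonlinear moment in the output map. See [3] for a version based on truncated power series and [14] for quadratic manifolds. In the projection results known to us that preserve (1) or (2), including the linear output, the number of matched levels grows at most linearly with $r$.

We show that the true growth is cubic. Consider a generic first-order system with $p=1$ and $n\ge(r+1)^2$, and let $\sigma\neq0$. We keep the right basis $V=[V_1\ \dots\ V_r]$ and prove that some complex left basis $W$ matches
$$
r+\frac{r(r+1)(r+2)}{2}=4,\ 14,\ 33,\ 64,\ \dots\qquad(r=1,2,3,4,\dots)
$$
levels. No model of the form (1) and order $r$ matches more, whether or not it is a projection. Theorem 1 also covers delays, mechanical and general structures, and several outputs. It is an existence result, since the optimal $W$ depends on the solution of polynomial equations. For first-order systems, Corollary 1 achieves cubic growth, with a smaller constant, by an explicit stable model.

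The main step is to linearize the interpolation problem at models whose states are exponential or hyperbolic functions. The dual of the linearized problem then consists of orthogonality conditions on disjoint intervals. We combine this with three known ideas:

- the counting of zeros for Angelesco systems [16, Sec. 2.3];
- the baby-step giant-step evaluation of polynomials of Paterson and Stockmeyer [6];
- the observation, made for linear systems in [7, 11], that projection can produce almost any reduced model.

Section 2 fixes the setting. Section 3 determines which transfer function values a model of order $r$ can take, and Section 4 turns this into interpolation by projection. Examples follow in Section 5 and conclusions in Section 6.

## 2 Mathematical preliminaries

### 2.1 Structured systems and symmetric transfer functions

Following [5], we describe a system by matrix-valued functions in frequency-affine form,
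$$
\mathcal K(s)=\sum_{j=1}^{n_K}\kappa_j(s)K_j,\qquad
\mathcal N(s)=\sum_{j=1}^{n_N}\nu_j(s)N_j,\qquad
\mathcal H(s_1,s_2)=\sum_{j=1}^{n_H}\eta_j(s_1,s_2)H_j,
$$
$$
\mathcal B(s)=\sum_{j=1}^{n_B}\beta_j(s)B_j,\qquad
\mathcal C(s)=\sum_{j=1}^{n_C}\gamma_j(s)C_j .
$$
The scalar functions form the *structure*. A *system of order $n$* is a choice of coefficients $K_j,N_j\in\mathbb C^{n\times n}$, $H_j\in\mathbb C^{n\times n^2}$, $B_j\in\mathbb C^n$ and $C_j\in\mathbb C^{p\times n}$.

For (1), we have $\mathcal K(s)=sE-\sum_l e^{-\tau_ls}A_l$, and the other functions are constant. For (2), we have $\mathcal K(s)=s^2M+sD+K$, $\mathcal N(s)=N_{\rm p}+sN_{\rm v}$, $\mathcal B(s)=B$, $\mathcal C(s)=C_{\rm p}+sC_{\rm v}$ and
$$
\mathcal H(s_1,s_2)=-(H_{\rm pp}+s_2H_{\rm pv}+s_1H_{\rm vp}+s_1s_2H_{\rm vv}).
$$

Fix $\sigma\in\mathbb C$. Throughout, we assume that the scalar functions are defined at the positive integer multiples of $\sigma$ and that
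$$
\kappa_1(k\sigma)\,\nu_1(k\sigma)\,\gamma_1(k\sigma)\,\beta_1(\sigma)\,\big(\eta_1(j\sigma,k\sigma)+\eta_1(k\sigma,j\sigma)\big)\ne0\qquad\text{for all }j,k\ge1. \tag{3}
$$
This holds for (1) and (2) if the constant terms are listed first.

Let $\mathcal S_{n,L}$ be the set of systems of order $n$ for which $\mathcal K(\sigma),\dots,\mathcal K(L\sigma)$ are invertible. For such a system, define $V_1,\dots,V_L$ by
$$
\begin{aligned}
\mathcal K(\sigma)V_1&=\mathcal B(\sigma),\\
\mathcal K(k\sigma)V_k&=\sum_{j=1}^{k-1}\mathcal H\big(j\sigma,(k-j)\sigma\big)(V_j\otimes V_{k-j})+\mathcal N\big((k-1)\sigma\big)V_{k-1},\qquad k\geq2,
\end{aligned} \tag{4}
$$
and set $G_k=\mathcal C(k\sigma)V_k\in\mathbb C^p$. The formal response to the input $z=\varepsilon e^{\sigma t}$ is
$$
x(z)=\sum_{k\ge1}V_kz^k,\qquad y(z)=\sum_{k\ge1}G_kz^k .
$$
Thus $G_k$ is the $k$-th symmetric transfer function at $(\sigma,\dots,\sigma)$. The vectors $V_1,V_2,V_3$ are those of [5, Thm. 1]. The third transfer function in [5] carries an additional factor $1/2$, which does not affect interpolation.

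A model $\widehat G\in\mathcal S_{r,L}$ *interpolates $L$ levels* of $G\in\mathcal S_{n,L}$ if $\widehat G_k=G_k$ for $k=1,\dots,L$. It is the *projection* of $G$ by $V,W\in\mathbb C^{n\times r}$ if
$$
\widehat K_j=W^{\mathsf H}K_jV,\quad \widehat N_j=W^{\mathsf H}N_jV,\quad \widehat H_j=W^{\mathsf H}H_j(V\otimes V),\quad \widehat B_j=W^{\mathsf H}B_j,\quad \widehat C_j=C_jV. \tag{5}
$$

### 2.2 Generic systems

A property holds for a *generic* system if it holds outside the zero set of a nonzero polynomial in the coefficients. It then holds for almost all complex systems and for almost all real systems. The words open, closed and dense refer to the Zariski topology.

A rational map is *dominant* if its image is dense. We use three standard facts about rational maps that are regular on a nonempty open subset of a complex affine space [12]:

- The dimension of the closure of the image is at most that of the domain.
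- The map is dominant if and only if its derivative is surjective at some point. The derivative is then surjective on a dense open set.
- Under a dominant map, the image of every nonempty open set contains a nonempty open set.

The map of interest is
$$
\Phi_{n,L}\colon\mathcal S_{n,L}\to\mathbb C^{pL},\qquad G\mapsto(G_1,\dots,G_L).
$$

**Definition 1.** The number $L$ is *attainable at order $r$* if the restriction of $\Phi_{r,L}$ to models with $C_j=0$ for all $j\ge2$ is dominant.

The values $G_k$ add under direct sums of systems. In particular, we can *pad* a model with decoupled states without changing these values. Moreover, consider the model with $K_1=I$, $B_1=e_1$, $N_1e_k=e_{k+1}$ for $k<r$, and no other terms in the state equation. Its matrix $[V_1\ \dots\ V_r]$ is invertible by (3). Since $C_1$ is free, $L=r$ is always attainable at order $r$.

## 3 Attainable transfer function values

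In this section, we prove that cubically many levels are attainable, first for (1) and (2) and then for general structures. Write $\theta=z\,\frac{\mathrm d}{\mathrm dz}$. We pair a power series $F=\sum f_kz^k$ with a polynomial $P=\sum a_kw^k$ by $\langle F,P\rangle=\sum k!\,f_ka_k$. Then
$$
\langle e^{\lambda z},P\rangle=P(\lambda),\qquad \langle zF,P\rangle=\langle F,P'\rangle,\qquad \langle F',P\rangle=\langle F,wP\rangle. \tag{6}
$$

We also use the following classical fact. A nonzero real polynomial that is orthogonal on an interval to all polynomials of degree less than $d$ changes sign at least $d$ times in its interior. Otherwise, multiplying it by the polynomial with simple zeros at its sign changes would give an integrand of constant sign.

Put $d=\lfloor r/p\rfloor$, and choose disjoint sets $\mathcal J_1,\dots,\mathcal J_p\subseteq\{1,\dots,r\}$ with $d$ elements each. Let $C^\circ\in\mathbb R^{p\times r}$ be the matrix whose $j$-th row is the indicator vector of $\mathcal J_j$.

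### 3.1 First-order and time-delay systems

**Proposition 1.** *Consider the structure (1), and let $q=\frac12(r+1)(r+2)+\ell r$. There is a discrete set $\Sigma\subset\mathbb C$ such that $L=r+dq$ is attainable at order $r$ for every nonzero $\sigma\notin\Sigma$. The set $\Sigma$ depends on $r$, $p$ and the delays. It contains no positive real number, and it is empty if $\ell=0$.*

*Proof.* Fix $E=\sigma^{-1}I$ and put $\rho_l=e^{-\tau_l\sigma}$. Recursion (4) becomes
$$
\theta x(z)=\sum_{l=0}^\ell A_l\,x(\rho_lz)+H\big(x(z)\otimes x(z)\big)+zNx(z)+zB .
$$
Assume first that $\sigma>0$ or $\ell=0$, so that $1=\rho_0>\dots>\rho_\ell>0$. The $q-1$ expressions
$$
\rho_l\mu_a\quad(0\le l\le\ell,\ 1\le a\le r),\qquad \mu_a+\mu_b\quad(1\le a\le b\le r)
$$
are distinct linear forms in $\mu\in\mathbb R^r$. Choose $\mu_1,\dots,\mu_r>0$ such that their values are distinct, and let $\Lambda$ be the set of these values.

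*Linearization.* Consider the model
$$
A_l=0,\qquad H=0,\qquad N=\operatorname{diag}(\mu),\qquad B=\mu,\qquad C=C^\circ .
$$
Its states are $x_a(z)=e^{\mu_az}-1$. Varying $A_l,H,N,B,C$ gives $\delta y=C^\circ\xi+\delta C\,x$, where
$$
(\theta-\mu_iz)\xi_i=f_i,\qquad \xi_i(0)=0,\qquad i=1,\dots,r .
$$
The $f_i$ can be chosen independently in the span of the functions $x_a(\rho_lz)$, $x_ax_b$, $zx_a$ and $z$. Since $x_ax_b+x_a+x_b=e^{(\mu_a+\mu_b)z}-1$, this span contains
$$
ze^{\mu_iz}\qquad\text{and}\qquad e^{\lambda z}-1\quad(\lambda\in\Lambda). \tag{7}
$$

Suppose that the derivative of $\Phi_{r,L}$ with respect to these coefficients is not surjective. It is a real matrix. Hence there are real polynomials $P_1,\dots,P_p$ of degree at most $L$, vanishing at $0$ and not all zero, such that $\sum_j\langle\delta y_j,P_j\rangle=0$ for all variations. Fix $j$ with $P:=P_j\ne0$.

*The dual conditions.* Varying the $j$-th row of $C$ gives
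$$
0=\langle x_a,P\rangle=P(\mu_a),\qquad a=1,\dots,r .
$$
For $i\in\mathcal J_j$, we can therefore choose a polynomial $Q_i$ with $(w-\mu_i)Q_i'=P$. Vary only the $i$-th state equation. By (6),
$$
0=\langle\xi_i,P\rangle=\langle(\theta-\mu_iz)\xi_i,Q_i\rangle=\langle f_i,Q_i\rangle .
$$
Inserting the functions (7), we obtain
$$
P'(\mu_i)=0\qquad\text{and}\qquad\int_0^\lambda\frac{P(w)}{w-\mu_i}\,\mathrm dw=0\qquad(i\in\mathcal J_j,\ \lambda\in\Lambda). \tag{8}
$$

*Counting zeros.* Let $\Omega=\prod_{i\in\mathcal J_j}(w-\mu_i)$. The polynomials $\Omega/(w-\mu_i)$ span all polynomials of degree less than $d$. By (8), the polynomial $P/\Omega$ is orthogonal to them on each of the $q-1$ intervals between consecutive points of $\Lambda\cup\{0\}$. So $P$ has at least $d$ zeros inside each interval.

Among the end points, $P$ vanishes at $0$ and at all $\mu_a$, and $d$ of these zeros are at least double. Counted with multiplicity, $P$ has at least
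$$
d(q-1)+1+r+d=L+1
$$
zeros. This contradicts $P\neq0$, so the derivative is surjective.

Finally, let $\ell\ge1$ and let $\sigma\neq0$ be arbitrary. Keep the vector $\mu$ chosen for $\sigma=1$, and take a maximal minor of the derivative that is nonzero for $\sigma=1$. This minor is a polynomial in $\rho_1,\dots,\rho_\ell$ and hence an entire function of $\sigma$. Let $\Sigma$ be its zero set with the positive real numbers removed. ∎

### 3.2 Mechanical systems

Setting $M$, $N_{\rm v}$, $C_{\rm v}$ and the quadratic terms involving velocities to zero turns (2) into a first-order system. Thus $r+\frac d2(r+1)(r+2)$ is attainable for (2) whenever $\sigma\neq0$. Using the velocities gains an asymptotic factor of four.

**Proposition 2.** *Consider the structure (2), with $\sigma\neq0$ and $d\ge4$. Then $L=2(d-3)r(r+1)$ is attainable at order $r$.*

*Proof.* A time derivative acts on $x(z)$ as $\sigma\theta$. After rescaling the coefficients, we may assume that $\sigma=1$. Choose $0<\mu_1<\dots<\mu_r$ such that the $r(r+1)$ positive numbers
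$$
\mu_a,\qquad 2\mu_a,\qquad \mu_a\pm\mu_b\quad(a>b)
$$
are distinct, and such that $\mu_a^2+\mu_b^2\ne\mu_i^2$ for all $a,b,i$. Let $\Lambda$ be the set of these $r(r+1)$ numbers.

*Linearization.* Take $M=4I$, $D=2I$, $N_{\rm p}=\operatorname{diag}(\mu_a^2)$, $B=(\mu_a^2)_a$ and $C_{\rm p}=C^\circ$, and set all other coefficients to zero. The $a$-th entry of $V_k$ is then $\mu_a^{2k}/(2k+1)!$. Substitute $z=\zeta^2$ and write
$$
s_a=\frac{\sinh(\mu_a\zeta)}{\mu_a\zeta},\qquad c_a=\cosh(\mu_a\zeta).
$$
Then $x_a=s_a-1$ and $2\theta x_a=c_a-s_a$. The linearized state equations $2\theta(2\theta+1)\xi_i-\mu_i^2z\xi_i=f_i$ become
$$
(\zeta\xi_i)''-\mu_i^2\,\zeta\xi_i=f_i/\zeta, \tag{9}
$$
with derivatives taken in $\zeta$. By varying $K$, $D$ and the quadratic terms, we can take $f_i=g-1$ for each
$$
g\in\{s_a,\ c_a,\ s_as_b,\ s_ac_b,\ c_ac_b\}. \tag{10}
$$

We use the pairing (6) in the variable $\zeta$. Suppose that the derivative is not surjective. Then $\sum_j\langle\zeta\,\delta y_j,P_j\rangle=0$ for all variations, with real polynomials $P_j\in\operatorname{span}\{w^3,w^5,\dots,w^{2L+1}\}$ that are not all zero. Fix $j$ with $P:=P_j\neq0$. As $P/w^3$ has degree at most $L-1$ in $w^2$, the polynomial $P$ has at most $L-1$ positive zeros.

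*The dual conditions.* Varying $C_{\rm p}$ gives $0=\langle\zeta x_a,P\rangle=P(\mu_a)/\mu_a$. Hence $Q_i=P/(w^2-\mu_i^2)$ is an odd polynomial for each $i\in\mathcal J_j$. Let $R_i,S_i,T_i$ be its first three iterated integrals from $0$. They are even, odd and even, respectively. Differentiation verifies the identity
$$
2T_i(w)=(\mu_i^2-w^2)R_i(w)+2wS_i(w)+\int_0^wP . \tag{11}
$$
Vary only the $i$-th state equation, with $f_i=g-1$. By (6), (9) and $R_i(0)=0$,
$$
0=\langle\zeta\xi_i,P\rangle=\langle f_i/\zeta,Q_i\rangle=\langle g,R_i\rangle=\langle\zeta g,S_i\rangle=\langle\zeta^2g,T_i\rangle .
$$
Insert the functions (10) and use the addition formulas. With $\lambda_\pm=\mu_a\pm\mu_b$ and $a\ge b$, this gives
$$
R_i(\mu_a)=S_i(\mu_a)=0,\qquad R_i(\lambda_+)=-R_i(\lambda_-),\qquad S_i(\lambda_\pm)=0,\qquad T_i(\lambda_+)=T_i(\lambda_-).
$$
For $a=b$, we conclude that $R_i(2\mu_a)=0$. For $a>b$, put $\omega=(\mu_a^2+\mu_b^2)^{1/2}$. Subtracting (11) at $\lambda_-$ from (11) at $\lambda_+$ yields
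$$
R_i(\lambda_\pm)=\pm\frac{1}{2(\omega^2-\mu_i^2)}\int_{\lambda_-}^{\lambda_+}P . \tag{12}
$$

*Counting zeros.* Let $\Omega=\prod_{i\in\mathcal J_j}(w^2-\mu_i^2)$. For a polynomial $\pi$ of degree less than $2d$, write
$$
\frac{\pi}{\Omega}=\sum_{i\in\mathcal J_j}\frac{\alpha_i+\tilde\alpha_iw}{w^2-\mu_i^2}.
$$
We have $\int_0^\lambda wQ_i=\lambda R_i(\lambda)-S_i(\lambda)$, and $S_i$ vanishes on $\Lambda$. Therefore
$$
\int_0^\lambda\frac{P\pi}{\Omega}=\sum_{i\in\mathcal J_j}(\alpha_i+\tilde\alpha_i\lambda)R_i(\lambda),\qquad\lambda\in\Lambda\cup\{0\}.
$$
This is zero for $\lambda=0$, $\mu_a$ and $2\mu_a$. By (12), it is also zero for $\lambda=\lambda_\pm$ if $\pi(\omega)=\pi(-\omega)=0$. Indeed, both $\sum_i\alpha_i/(\omega^2-\mu_i^2)$ and $\sum_i\tilde\alpha_i/(\omega^2-\mu_i^2)$ vanish in that case.

Consider one of the $r(r+1)$ intervals between consecutive points of $\Lambda\cup\{0\}$. Let $\omega_1,\omega_2$ be the values of $\omega$ belonging to its end points, chosen as arbitrary positive numbers for end points of the form $0$, $\mu_a$ or $2\mu_a$. On this interval, the polynomial
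$$
(w^2-\omega_1^2)(w^2-\omega_2^2)\,P/\Omega
$$
is orthogonal to all polynomials of degree less than $2d-4$. It has at least $2d-4$ distinct interior zeros, of which at least $2d-6$ are zeros of $P$. Thus $P$ has at least $L$ positive zeros, a contradiction. ∎

### 3.3 General structures

For an arbitrary structure, we adapt the evaluation scheme of [6]. This construction attains all data, including nongeneric data.

**Proposition 3.** *Let $a,b,c\ge1$ be integers. Any vectors $G_1,\dots,G_{abc}\in\mathbb C^p$ are the values of a model of order $a+b-1+pc$ with $\mathcal K(s)=\kappa_1(s)I$, $\operatorname{rank}C_1=p$ and $C_j=0$ for $j\geq2$. Each state of this model is driven only by the input and by preceding states.*

*Proof.* We use only $K_1=I$, $B_1$, $N_1$, $C_1$ and a symmetric $H_1$. In each state equation, $B_1$ supplies the source term $z$, and $N_1$ supplies $z$ times a state. If a state is a monomial $z^j$, then $H_1$ supplies $z^j$ times any state. In all three cases, (4) multiplies each power series coefficient by a known factor, which is nonzero by (3).

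Generate the states $z,z^2,\dots,z^a$ with $B_1$ and $N_1$, and then the states $z^{2a},\dots,z^{ba}$ with $H_1$. These $a+b-1$ states make every monomial $z^k$ with $1\le k\le ab$ available as a source term. For $k\le a$, use $B_1$ or $N_1$. For $k>a$, write $z^k=z^iz^{ja}$ with $1\le i\le a$ and $1\le j<b$, and use $H_1$.

For each output, add states $v_1,\dots,v_c$. Drive $v_l$ by a linear combination of $z,\dots,z^{ab}$ and, if $l>1$, by the product $z^{ab}v_{l-1}$. By induction on $l$, the state $v_l$ can be made equal to any polynomial of degree at most $lab$ without constant term: the linear combination sets its first $ab$ coefficients, and $v_{l-1}$ sets the rest. Let the corresponding row of $C_1$ select $v_c$. Since $\gamma_1(k\sigma)\ne0$, this output takes any prescribed values. ∎

## 4 Structured transfer function interpolation

We now relate attainability to the interpolation of a given large-scale system.

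### 4.1 Realizing interpolants via projection

Define
$$
n_0=n_Hr^2+(n_K+n_N-1)r+n_B .
$$
This equals $(r+1)^2+\ell r$ for (1) and $(2r+1)^2$ for (2).

**Proposition 4.** *Let $L\ge r$ be attainable at order $r$. For a generic system of order $n\ge n_0$ and $V=[V_1\ \dots\ V_r]$, there is $W\in\mathbb C^{n\times r}$ such that the projection (5) interpolates $L$ levels and all $\widehat K_j$ are invertible.*

*Proof.* For a system of any order, let $V$ denote its matrix $[V_1\ \dots\ V_r]$, and set
$$
\begin{aligned}
\Psi&=(G_1,\dots,G_L,\ C_2V,\dots,C_{n_C}V),\\
\mathcal M&=\big[(K_jV)_{j\ge2}\ \ (N_jV)_{j\ge1}\ \ (H_j(V\otimes V))_{j\ge1}\ \ (B_j)_{j\ge1}\big].
\end{aligned}
$$
The matrix $\mathcal M$ has $n_0$ columns.

*Step 1: a generic system has the same $\Psi$ as a model of order $r$.* Among the models of order $r$ with $C_j=0$ for $j\ge2$, consider two conditions: the derivative of the restricted map $\Phi_{r,L}$ is surjective, and $V$ is invertible. Each defines a nonempty open set, the first by assumption and the second by Section 2.2. Take a model satisfying both.

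At this model, the variation of $C_jV$ for $j\ge2$ is $\delta C_j\,V$. The derivative of $\Psi$ is therefore block triangular with surjective diagonal blocks, and $\Psi$ is dominant on $\mathcal S_{r,L}$. Consequently, the values of $\Psi$ on models with invertible $V$ and invertible $K_1,\dots,K_{n_K}$ include a nonempty open set $\mathcal O$. The systems of order $n$ with $\Psi\in\mathcal O$ form an open set, which is nonempty by padding.

*Step 2: for a generic system, $\mathcal M$ has full column rank.* One example suffices. With $[e_1\ \dots\ e_r]$ in place of $V$, the columns of $\mathcal M$ are different columns of coefficients other than $K_1$. As $n\ge n_0$, we can choose them to be linearly independent. Let $F_a$ be the right-hand side of the $a$-th equation in (4), with each $V_j$ replaced by $e_j$. Define the first $r$ columns of $K_1$ by $\mathcal K(a\sigma)e_a=F_a$.

Modulo the span of the vectors $K_je_b$ with $j\ge2$ and $b\le r$, we have
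$$
\mathcal K(k\sigma)e_a\equiv\frac{\kappa_1(k\sigma)}{\kappa_1(a\sigma)}F_a .
$$
The vectors $F_1,\dots,F_r$ are independent modulo this span. Indeed, $B_1$ occurs only in $F_1$, and $N_1e_{a-1}$ occurs only in $F_a$, each with a nonzero factor. Thus the first $r$ columns of every $\mathcal K(k\sigma)$ are independent. A generic choice of the remaining columns of $K_1$ makes $\mathcal K(\sigma),\dots,\mathcal K(L\sigma)$ invertible. This system has $V_a=e_a$ for $a\le r$, so it is the required example.

*Step 3: construction of $W$.* Let $G$ have both generic properties, and let $\widehat G$ be a model from Step 1 with $\widehat\Psi=\Psi$. A change of state coordinates leaves $\widehat\Psi$ unchanged, so we may assume that $\widehat V_k=e_k$ for $k\le r$. Then $\widehat C_j=C_jV$ for $j\ge2$. The equalities $\widehat G_k=G_k$ for $k\le r$, together with $\gamma_1(k\sigma)\ne0$, give $\widehat C_1=C_1V$ as well. Define
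$$
W^{\mathsf H}=\widehat{\mathcal M}\,(\mathcal M^{\mathsf H}\mathcal M)^{-1}\mathcal M^{\mathsf H}. \tag{13}
$$
Then $W^{\mathsf H}\mathcal M=\widehat{\mathcal M}$, which gives all remaining identities in (5) except the one for $K_1$. For $k\le r$, multiply the $k$-th equation in (4) by $W^{\mathsf H}$ and subtract its counterpart for $\widehat G$. What remains is
$$
\kappa_1(k\sigma)\big(W^{\mathsf H}K_1V-\widehat K_1\big)e_k=0 .
$$
Hence $\widehat G$ is the projection of $G$. Both bases have full rank because $\widehat K_1$ is invertible. ∎

### 4.2 The maximal number of levels

The converse uses the standard argument by which secant varieties grow until they fill the ambient space.

**Proposition 5.** *Suppose that $\Phi_{r,L}$ is not dominant. Then, for a generic system of order $n>r$, no model of order at most $r$ with the same structure interpolates $L$ levels.*

*Proof.* Let $X\ne\mathbb C^{pL}$ be the closure of the image of $\Phi_{r,L}$. By padding, $X$ contains the values of all models of order at most $r$. It suffices to show that the closed set $\Phi_{n,L}^{-1}(X)$ is not all of $\mathcal S_{n,L}$.

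Let $Y$ be the image of $\Phi_{1,L}$, which is closed under scalar multiplication. The models of order one with $K_1=1$, $N_1=B_1=\lambda$, $C_1=c$ and no other terms have $G_k=d_k\lambda^kc$, with constants $d_k\ne0$. Hence $Y$ spans $\mathbb C^{pL}$.

If all systems of order $n$ had their values in $X$, then taking direct sums and closures would give $X+Y\subseteq X$. Iterating this inclusion gives $X=\mathbb C^{pL}$, a contradiction. ∎

We can now state the main result.

**Theorem 1.** *Consider single-input systems with $p$ outputs and a structure satisfying (3). Let $r\ge1$ and $d=\lfloor r/p\rfloor$, and define $L_-$ and $L_+$ in one of the following ways.*

**(a)** *For the structure (1), with $\sigma\neq0$, $\sigma\notin\Sigma$ and $q$ as in Proposition 1, let*
$$
L_-=r+dq,\qquad L_+=r+\lfloor rq/p\rfloor .
$$

**(b)** *For the structure (2), with $\sigma\neq0$, let*
$$
L_-=\max\Big\{r+\tfrac d2(r+1)(r+2),\ 2(d-3)r(r+1)\Big\},\qquad L_+=2r+\Big\lfloor\frac{2r^3+6r^2+r}{p}\Big\rfloor .
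$$

**(c)** *For an arbitrary structure, let*
$$
L_-=\max\Big\{r,\ \Big\lfloor\frac r3\Big\rfloor^2\Big\lfloor\frac r{3p}\Big\rfloor\Big\},\qquad L_+=n_Cr+\Big\lfloor\frac{n_Hr^3+(n_K+n_N)r^2+n_Br}{p}\Big\rfloor .
$$

*In each case, the following two statements hold.*

1. *For a generic system of order $n\ge n_0$ and $V=[V_1\ \dots\ V_r]$, there is $W\in\mathbb C^{n\times r}$ such that the projection (5) interpolates $L_-$ levels and all $\widehat K_j$ are invertible.*
2. *For a generic system of order $n>r$, no model of order at most $r$ with the same structure interpolates $L_++1$ levels.*

*In case (a), $L_-=L_+$ whenever $p$ divides $r$. In particular, for $p=1$ and a generic system of order $n\ge(r+1)^2+\ell r$, the maximal number of levels is exactly*
$$
r+\frac{r(r+1)(r+2)}{2}+\ell r^2 .
$$

*Proof.* By Section 2.2, Section 3 and padding, $L_-$ is attainable at order $r$. In case (c), apply Proposition 3 with $a=b=\lfloor r/3\rfloor$ and $c=\lfloor r/(3p)\rfloor$ if $r\ge3p$. Statement 1 follows from Proposition 4.

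For statement 2, let $L=L_++1$. By Proposition 5, it suffices to show that the closure of the image of $\Phi_{r,L}$ has dimension less than $pL$. In case (c), this follows by counting the entries of all coefficients.

In case (b), the quadratic terms enter only through $r$ quadratic forms in the $2r$ variables $(x,\theta x)$. These have $2r^3+r^2$ coefficients. The other matrices have $5r^2+r+2pr$ entries, and the total is less than $pL$.

In case (a), the closure of the image is unchanged if we restrict to the dense open set where $E$ and $[V_1\ \dots\ V_r]$ are invertible. Without changing any $G_k$, we can then arrange that $V_k=e_k$ for $k\le r$, that $E=I$, and that $H$ is symmetric. The $k$-th equation in (4) now expresses $A_0e_k$ through the other coefficients. The remaining matrices $A_1,\dots,A_\ell,H,N,B,C$ have
$$
\ell r^2+\tfrac12r^2(r+1)+r^2+r+pr=rq+pr<pL
$$
free entries. ∎

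For fixed $p$ and a fixed structure, both bounds equal $r^3/(2p)+O(r^2)$ in case (a) and $2r^3/p+O(r^2)$ in case (b). In case (c), both are $\Theta(r^3)$.

**Remark 1.** For a system with $m>1$ inputs in the notation of [5], fix $0\ne b\in\mathbb C^m$, and replace $\mathcal B$ by $\mathcal Bb$ and $\mathcal N$ by $\mathcal N(b\otimes I)$. This linear map of the coefficients is surjective and commutes with projection. Theorem 1 therefore also holds for the tangential values $G_k(b\otimes\dots\otimes b)$. Unlike [5, Thm. 1], it makes no claim about the full $p\times m^k$ matrices.

If we allow a different right basis and a larger constant, no nonlinear equations have to be solved and stability can be guaranteed.

**Corollary 1.** *For all $p$ and $L$, there is an order $r\le3(pL)^{1/3}+p+1$ with the following property. For every first-order system $G\in\mathcal S_{n,L}$, some first-order model of order $r$ interpolates $L$ levels and has bounded states for all bounded inputs. This model is real if $G$ and $\sigma$ are real. It is a projection of $G$ whenever there is $U\in\mathbb C^{n\times r}$ such that $\operatorname{rank}CU=p$ and*
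$$
\big[EU\ \ AU\ \ NU\ \ H(U\otimes U)\ \ B\big] \tag{14}
$$
*has full column rank, where $A=A_0$. Such a $U$ exists for a generic system of order $n\ge r^2+3r+1$.*

*Proof.* Choose $\lambda>0$ with $k\sigma+\lambda\ne0$ for all $k\geq1$. Apply Proposition 3 with $\kappa_1(s)=s+\lambda$, $a=b=\lceil(pL)^{1/3}\rceil$ and $c=\lceil L/a^2\rceil$. The resulting order satisfies the stated bound, and the model has $\widehat E=I$ and $\widehat A=-\lambda I$. Each state solves a stable scalar linear equation driven by a polynomial in the input and the preceding states. Boundedness follows by induction. The construction is real for real data and real $\sigma$.

Both $CU$ and $\widehat C$ have rank $p$, so $CUT=\widehat C$ for some invertible $T$. Put $V=UT$. The matrix (14) retains full column rank when $U$ is replaced by $V$. We can therefore choose $W^{\mathsf H}$ to map it to $[\widehat E\ \widehat A\ \widehat N\ \widehat H\ \widehat B]$. For the last claim, take $U=[e_1\ \dots\ e_r]$. ∎

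## 5 Examples

The examples in this section have one input and one output, and $\sigma\neq0$.

### 5.1 Small reduced orders

The table compares the levels guaranteed by [5, Thm. 1] with the exact generic values from Theorem 1(a).

| Reduced order $r$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| [5, Thm. 1] | 2 | 3 | 3 | – | – | – |
| Theorem 1(a), first-order | 4 | 14 | 33 | 64 | 110 | 670 |
| Theorem 1(a), one delay | 5 | 18 | 42 | 80 | 135 | 770 |

For first-order systems and $r=1$, the optimal model is explicit. Put $g_k=G_k/G_1$ and consider
$$
\sigma^{-1}\dot x=ax+hx^2+bxu+(1-a)u,\qquad y=G_1x .
$$
For $a\notin\{1,2,3,4\}$, recursion (4) shows that this model interpolates four levels precisely if
$$
\begin{bmatrix}g_2&1&1\\ g_3&2g_2&g_2\\ g_4&2g_3+g_2^2&g_3\end{bmatrix}
\begin{bmatrix}a\\h\\b\end{bmatrix}=\begin{bmatrix}2g_2\\3g_3\\4g_4\end{bmatrix}.
$$
At $g_k=1/k!$, the determinant is $-1/72$ and the solution is $(0,0,1)$. Generic data thus give a unique admissible solution. For a generic system of order $n\ge4$, formula (13) realizes it as a projection with $V=V_1$.

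### 5.2 A nongeneric system

Let $n\ge L$, $E=I$, $A_0=0$, $H=0$, $B=e_1$ and $C=e_L^{\mathsf T}$, and let $N$ be the lower shift matrix. Then $G_k=0$ for $k<L$ and $G_L\ne0$. Every projection with invertible $\widehat{\mathcal K}(\sigma)=\sigma\widehat E$ satisfies
$$
k!\,\sigma^k\,\widehat G_k=\widehat C(\widehat E^{-1}\widehat N)^{k-1}\widehat E^{-1}\widehat B .
$$
If the first $r$ of these numbers vanish, all of them vanish by the Cayley–Hamilton theorem. Interpolating $L$ levels by projection therefore requires $r\ge L$. So the projection statement of Theorem 1 cannot hold for all systems.

## 6 Conclusions

For generic single-input quadratic-bilinear systems of sufficiently large order, the standard right basis of dimension $r$ supports the interpolation of cubically many levels at one point. For first-order systems with one output, and for time-delay systems outside a discrete set of points, we found the exact number. It equals the number of parameters of the reduced model after normalization. For mechanical systems we found the leading term, and for general structures satisfying (3) the order of growth.

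Several questions remain. The bounds for mechanical systems differ by $O(r^2)$, as do the bounds for (1) when $p$ does not divide $r$. We do not know the maximal number of levels for $r<n<n_0$ or for several interpolation points. The optimal models may be complex or unstable, and we have not bounded their conditioning or their error away from the interpolation point.
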